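\documentclass[10pt]{article}
\usepackage[b5paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\de}{\delta}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A short proof of one-sided concentration\\
near the mean for log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that $P(0<X<\de)\ge\min(\de,1)/(4e)$ whenever $\de>0$ and the
random variable $X$ has a log-concave density, mean $0$, and variance $1$.
This implies a theorem of Pinelis. The proof takes a few lines, and its only
tool is Jensen's inequality.
\end{abstract}

\noindent\emph{Keywords:} log-concave density; median; Jensen's inequality.

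\noindent\emph{Mathematics subject classification:} 60E15, 26D15, 26A51.

\section{Summary and discussion}

Write $X\in L$ if $X$ is a real random variable (r.v.) with mean $0$ and
variance $1$ whose probability density function (p.d.f.) $f_X$ is log concave.

\begin{theorem}\label{th}
If $X\in L$ and $\de>0$, then
\begin{equation}\label{eq:main}
  P(0<X<\de)\ge\frac{\min(\de,1)}{4e}.
\end{equation}
\end{theorem}

Since $4e<72$ and $\min(\de,1)\ge\de/(1+c\de)$ for $c\ge1$, this contains the
main result of Pinelis \cite[Theorem~1.1]{pinelis}:

\begin{corollary}\label{cor}
If $X\in L$ and $\de>0$, then, with $c=\frac{419}{100}$,
\begin{equation*}
  P(0<X<\de)\ge\frac{\de}{72(1+c\de)}.
\end{equation*}
\end{corollary}

The proof in \cite{pinelis} uses the reverse moment inequality $E|X|\ge1/2$, a
cubic minorant of $\min(\de,x)$, and a case analysis according to the position
of the mode. It ends with polynomial inequalities, which are checked by means of
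discriminants and resultants.

Here the distribution is cut in two at its median. The halves have opposite
means $\pm a$, where $0<a\le1$, and Jensen's inequality gives
$f_X(\pm a)\ge1/(4ea)$. So a rectangle with base $[0,a]$ and area $1/(4e)$ lies
under the graph of $f_X$. A smaller $a$ only makes this rectangle taller, and
therefore no reverse moment inequality is needed.

Both ingredients have precedents. The cut at the median occurs in
\cite[proof of Lemma~2.1]{pinelis}, where it serves to bound $E|X|$ from below.
Applying Jensen's inequality to estimate a log-concave p.d.f.\ at its mean is a
standard device; cf.\ Fradelizi \cite{fradelizi97}. Display \eqref{eq:jensen}
below merges two familiar steps into one: the inequality
$\ln f_Y(EY)\ge E\ln f_Y(Y)$ for a log-concave p.d.f.\ $f_Y$, and the
maximum-entropy property of the exponential distribution.

\medskip

One can also deduce Corollary~\ref{cor} by quoting three known theorems. For
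$X\in L$ and $S(x):=P(X>x)$, they state that
\begin{itemize}
\item[(i)] $S$ is log concave (Pr\'ekopa \cite{prekopa});
\item[(ii)] $S(0)\ge1/e$ (Gr\"unbaum's inequality; see \cite[Lemma~5.4]{LV});
\item[(iii)] $f_X(0)\ge1/(2\sqrt3)$ (Fradelizi \cite{fradelizi99}).
\end{itemize}
Together with the inequality $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, they yield
\begin{equation*}
  P(0<X<\de)\ge S(0)\big(1-e^{-\de f_X(0)/S(0)}\big)\ge\frac{\de}{2\sqrt3+e\de}.
\end{equation*}
This is numerically better than \eqref{eq:main}, but it leaves the work to the
cited results: (ii) and (iii) are sharp forms of the limit cases $\de\to\infty$
and $\de\downarrow0$ of the statement to be proved. The argument in
Section~\ref{proof} uses none of (i)--(iii), and it obtains both limit cases,
with the constant $1/(4e)$, from a single estimate.

\medskip

For every $\de>0$, the bound \eqref{eq:main} is within a factor of $4$ of the
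best possible one. Indeed, if $W$ is a standard exponential r.v., then
$W-1\in L$ and
\begin{equation*}
  P(0<W-1<\de)=\frac{1-e^{-\de}}{e}\le\frac{\min(\de,1)}{e}.
\end{equation*}
According to \cite[Conjecture~1.3]{pinelis}, the r.v.\ $W-1$ minimizes
$P(0<X<\de)$ over $L$. This fails for small $\de$: the uniform distribution on
$[-\sqrt3,\sqrt3]$, which is extremal in (iii), then gives the value
$\de/(2\sqrt3)$, and $2\sqrt3>e$. The exact minimum is not determined here. By
\cite[Theorem~1.1]{pinelis-exact}, it is attained at a p.d.f.\ whose logarithm
has at most two affine pieces on the support. For intervals symmetric about the
mean, the exact bound is given by Grechuk and Zabarankin \cite{GZ}.

\section{Proof of Theorem~\ref{th}}\label{proof}

\begin{lemma}\label{lem}
For each $X\in L$ there is some $a\in(0,1]$ such that $f_X\ge1/(4ea)$ on
$[-a,a]$.
\end{lemma}

\begin{proof}
Write $f:=f_X$, and let $m$ be the median of $X$. Let $Y$ and $Z$ be r.v.'s with
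the p.d.f.'s $2f\,1_{(m,\infty)}$ and $2f\,1_{(-\infty,m)}$, respectively, and
put $a:=EY$. Since $EY+EZ=2EX=0$, we have
\begin{equation}\label{eq:a}
  -a=EZ<m<EY=a.
\end{equation}
Thus $a>0$. Also $a\le1$, because $2a\le E|Y|+E|Z|=2E|X|\le2\sqrt{EX^2}=2$.

On the interval $I:=\{x\colon f(x)>0\}$, the function
\begin{equation*}
  g(x):=\frac{e^{(a-x)/(2a)}}{f(x)}
\end{equation*}
is convex, being the exponential of a convex function. The r.v.\ $Y$ has a
p.d.f.\ vanishing outside $I$, so its mean $a$ is an interior point of $I$. By
Jensen's inequality and \eqref{eq:a},
\begin{equation}\label{eq:jensen}
\begin{aligned}
  \frac1{f(a)}=g(EY)\le Eg(Y)
  &=2\int_{I\cap(m,\infty)}e^{(a-x)/(2a)}\,dx\\
  &\le2\int_{-a}^\infty e^{(a-x)/(2a)}\,dx=4ea.
\end{aligned}
\end{equation}
Replacing $X$ by $-X$ replaces $Y$ by $-Z$ and hence leaves $a$ unchanged. So
$1/f(-a)\le4ea$ as well. Finally, by log-concavity,
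$f\ge\min\big(f(-a),f(a)\big)$ on $[-a,a]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
With $a\in(0,1]$ as in Lemma~\ref{lem},
\begin{equation*}
  P(0<X<\de)\ge\frac{\min(\de,a)}{4ea}
  =\frac{\min(\de/a,1)}{4e}\ge\frac{\min(\de,1)}{4e}.\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{9}

\bibitem{fradelizi97}
M.~Fradelizi.
Sections of convex bodies through their centroid.
\emph{Arch. Math.}, 69(6):515--522, 1997.

\bibitem{fradelizi99}
M.~Fradelizi.
Hyperplane sections of convex bodies in isotropic position.
\emph{Beitr\"age Algebra Geom.}, 40(1):163--183, 1999.

\bibitem{GZ}
B.~Grechuk and M.~Zabarankin.
Sharp Chebyshev inequalities for log-concave densities and distribution
functions.
arXiv:2612.03524, 2026.

\bibitem{LV}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures Algorithms}, 30(3):307--358, 2007.

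\bibitem{pinelis}
I.~Pinelis.
One-sided concentration near the mean of log-concave distributions.
\emph{Math. Inequal. Appl.}, 29(2):157--167, 2026. arXiv:2602.06804.

\bibitem{pinelis-exact}
I.~Pinelis.
Exact bounds on the distribution function of isotropic log-concave
distributions.
arXiv:2610.10289, 2026.

\bibitem{prekopa}
A.~Pr\'ekopa.
On logarithmic concave measures and functions.
\emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\end{thebibliography}

\end{document}
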